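\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{example}{Example}[section]

\newcommand{\MMS}{\mathit{MMS}^{\mathit{adapt}}}
\newcommand{\RDS}{\mathit{RDS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Many Decisions Must Wait?\\
Deferral Thresholds for Binary Perpetual Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary perpetual voting, $n$ agents face a stream of $m$ YES/NO decisions. Gafni and Golan proposed the adaptive maxi-min-share as an individual guarantee for this setting, and attained it for four agents by setting at most three decisions aside until the end. We ask how many decisions must be kept pending in general, and find two thresholds for deterministic algorithms. With $n-1$ pending decisions, every agent can be guaranteed her share up to $6\sqrt n$ decisions. For $m\ge n^2$ this order is optimal, even offline. With $n-2$ pending decisions, for any fixed $\varepsilon\in(0,1)$ and large $n$, some agent can be forced at least $\min\{\sqrt m/(8n^7),(2-\varepsilon)^n\}-2n^2$ decisions below her share. In long sessions the optimal loss is then $2^{n-o(n)}$, just as with no deferral at all. We also show that attaining the share exactly, on every instance where this is possible, takes $n^{(1/2+o(1))n}$ pending decisions.
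\end{abstract}

\section{Introduction}

A voting body does not have to settle a proposal on the day it is raised. A parliament may table a motion, and a Decentralized Autonomous Organization may keep a queue of proposals whose fate is still open. Waiting can serve fairness, since a decision that goes against a group today can be settled together with a later one that goes its way. But a long backlog is costly. Our question is: \textit{how many decisions must be kept open at a time in order to treat every agent fairly?}

The question comes from the work of Gafni and Golan \cite{GG} on the adaptive maxi-min-share, $\MMS$. They guarantee this share online for $n=3$ agents and offline for $n=4$, and they show that no online algorithm guarantees it for $n\ge7$. Their offline algorithm, Deferred Ambiguity, makes very little use of being offline. It runs an online rule, and holds back at most three tied decisions. This suggests measuring the distance between the online and offline settings by the size of the backlog. One might expect fairness to improve gradually as the backlog grows. We show that the worst-case loss stays exponential until the backlog reaches $n-1$, and then drops in one step to its offline order.

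\subsection{Our Approach}

We keep the model of \cite{GG}, and add two ingredients:
\begin{enumerate}
\item An algorithm may leave up to $b$ decisions pending at any time. It chooses which ones, and may hold them until the session ends.
\item An outcome is judged by its \textit{shortfall}, the largest number of decisions by which an agent misses her $\MMS$.
\end{enumerate}
Thus $b=0$ is the online setting and $b=m$ is the offline setting. We write $\Delta_b(n,m)$ for the smallest shortfall that a deterministic algorithm can guarantee.

\begin{example}[Informal]
Six agents face four motions, supported respectively by
\[
\{1,2,3\},\qquad \{1,4,5\},\qquad \{2,4,6\},\qquad \{3,5,6\}.
\]
Each motion is a tie, so settling any one of them puts three agents ahead and three behind. A rule that keeps a separate account for each voting pattern may reject the first two and pass the last two, and then agent $1$ loses four times. A body that holds the motions can pass all four together, and then every agent wins exactly twice. A backlog thus lets different voting patterns cancel each other.
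\end{example}

\subsection{Our Results}

Section~\ref{sec:prelim} sets up the model. In Section~\ref{sec:additive} we locate the first threshold exactly. For $b\ge n-1$ and $m\ge n^2$,
\[
\frac{\sqrt n}{6}-1\ \le\ \Delta_b(n,m)\ \le\ 6\sqrt n .
\]
For $b\le n-2$, every $m$, every fixed $\varepsilon\in(0,1)$ and all large $n$,
\[
\min\Big\{\frac{\sqrt m}{8n^7},\,(2-\varepsilon)^n\Big\}-2n^2\ \le\ \Delta_b(n,m)\ \le\ \min\Big\{\sqrt{\tfrac12 m\ln n},\ 2^{n-2}\Big\}.
\]
The last lower bound is our main result. The upper bound $2^{n-2}$ is achieved by one of the \textit{graceful sequences} of \cite{GG}, which treat each voting pattern separately. So in long sessions, an arbitrary algorithm with $n-2$ pending decisions can improve on this simple online rule by a factor of at most $2^{o(n)}$.

In Section~\ref{sec:exact} we ask for more: an outcome with no shortfall, whenever the instance has one. The backlog that is necessary and sufficient for this is $n^{(1/2+o(1))n}$.

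\subsection{Related Work}

\textit{Perpetual Voting and Public Decisions.} Individual guarantees for public decisions were studied by Conitzer, Freeman and Shah \cite{CFS}. Perpetual voting, and the quota that appears below as the random dictator share, are due to Lackner \cite{Lackner} (see also \cite{LM}). The online impossibility of \cite{GG} says that a shortfall of at least $1$ can be forced when $b=0$ and $n\ge7$. For large $n$ we raise this to $2^{n-o(n)}$, and we do so for all $b\le n-2$. Buffers were recently considered for the fair division of private goods \cite{AGMP}. We know of no earlier study of them for $\MMS$.

\textit{Balancing Games.} Our problem is a relative of Spencer's balancing games \cite{Spencer77}, where one player presents vectors and the other gives them signs. B\'ar\'any \cite{Barany} analyzed the game for a finite set of vectors. B\'ar\'any and Lim \cite{BL} found the exact value, $2^{n-2}(1-O(n^{-1/2}))$, of the game on $\{\pm1\}^n$ in which all coordinates must be kept bounded from above. These results have no buffer. They rest on the observation that every available vector forces an edge in the convex hull of the reachable positions. Stage~III of our main proof is a version of that observation that survives a buffer. It also shows that the value of the B\'ar\'any--Lim game remains $2^{n-o(n)}$ with a buffer of size $n-2$.

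\textit{Balancing with a Buffer.} The idea of holding a few fractional variables and moving them along linear dependencies is due to Beck and Fiala \cite{BF} and B\'ar\'any and Grinberg \cite{BG}, and our algorithm for $b=n-1$ is an adaptation of it. The closest work to ours is that of Peng and Yan \cite{PY}. They study the game with a buffer when \emph{any} vector of the unit ball of $\R^n$ may be presented, and there $n-1$ is the buffer size at which the value becomes bounded. The location of our first threshold agrees with theirs. But with finitely many voting patterns the value is bounded for every buffer size, and the issue is how it depends on $n$. The following example shows why a different lower-bound argument is needed.

\begin{example}
In the unit ball, an adversary that faces $n-2$ pending vectors can always present a vector orthogonal to all of them and to the current position. In $\{\pm1\}^n$ this can fail even with nothing pending. If the position is $z=(D,0,\dots,0)$, then $|\ip{z}{v}|=D$ for every $v\in\{\pm1\}^n$. For $D>n/2$, every move of the adversary allows a reply that decreases $\|z\|_2$.
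\end{example}

\section{Preliminaries}
\label{sec:prelim}

Lemmas stated without proof are proved in the appendix. We assume $n\ge3$ throughout. We write $\one$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Inequalities between vectors hold coordinatewise.

\begin{definition}[\cite{GG}]
An instance is a matrix $M\in\{0,1\}^{n\times m}$, whose row $M_i$ lists the votes of agent $i$ ($1$ for YES). An outcome is a vector $A\in\{0,1\}^m$. For $X\subseteq[m]$, let $u_i(A;X)=|\{j\in X: A[j]=M_i[j]\}|$. The utility of agent $i$ is $u_i(A)=u_i(A;[m])$. Her adaptive maxi-min-share and random dictator share are
\[
\MMS_i=\max_{X_1,\dots,X_n}\ \min_{\sigma}\ \sum_{\ell=1}^n u_i(M_{\sigma(\ell)};X_\ell),
\qquad
\RDS_i=\frac1n\sum_{k=1}^n u_i(M_k).
\]
The maximum is over partitions of $[m]$ into $n$ possibly empty bundles, and the minimum is over permutations of $[n]$. An outcome is $\MMS$ if $u_i(A)\ge\MMS_i$ for all $i$.
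\end{definition}

The \textit{type} of decision $j$ is the vector $v_j\in\{\pm1\}^n$ with $v_j[i]=2M_i[j]-1$. Let $p(v)$ be the fraction of entries of $v$ that equal $+1$, and let $p_j=p(v_j)$. Decision $j$ contributes $\frac{1-v_j[i]}2+A[j]v_j[i]$ to $u_i(A)$, and $\frac{1-v_j[i]}2+p_jv_j[i]$ to $\RDS_i$. Hence
\begin{equation}
\label{eq:deficit}
\big(\RDS_i-u_i(A)\big)_{i\in[n]}=\sum_{j=1}^m (p_j-A[j])\,v_j .
\end{equation}
We call this the \textit{deficit vector} of $A$.

For any partition, the average value of a permutation is $\RDS_i$. So $\MMS_i\le\lfloor\RDS_i\rfloor$, as observed in \cite{GG}. We need two converses.

\begin{lemma}
\label{lem:gap}
In every instance, $\MMS_i\ge\RDS_i-n^2$ for every agent $i$.
\end{lemma}

\begin{lemma}
\label{lem:blocks}
Suppose that an instance consists of unanimous decisions and of blocks of $n$ decisions, and that each of the agents $1,\dots,n-1$ casts the same vote throughout any one block. Then $\MMS_i=\lfloor\RDS_i\rfloor$ for all $i<n$, however agent $n$ votes in the blocks.
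\end{lemma}

\subsection{A Model of Deferral}

\begin{definition}
A \emph{$b$-deferring algorithm} is a deterministic algorithm that knows $n$ and $m$ and receives the columns of $M$ one at a time. After each arrival it irrevocably \emph{fixes} the outcomes of some of the decisions received so far, leaving at most $b$ of them \emph{pending}. When the session ends, it fixes the rest.

The \emph{shortfall} of an outcome $A$ is $\max_i(\MMS_i-u_i(A))$. We let $\Delta_b(n,m)$ be the minimum, over $b$-deferring algorithms, of the largest shortfall on an $n\times m$ instance.
\end{definition}

Clearly $\Delta_b$ is non-increasing in $b$, and a unanimous instance shows that $\Delta_b\ge0$. An online algorithm that may look $b$ decisions ahead is a special case of a $b$-deferring algorithm.

\section{Additive Approximation of Adaptive MMS with Deferrals}
\label{sec:additive}

\subsection{Large Values of $b$}

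We use the following consequence of Spencer's theorem and the rounding argument of Lov\'asz, Spencer and Vesztergombi.

\begin{fact}[\cite{Spencer85,LSV}]
\label{fact:spencer}
If $V\in[-1,1]^{n\times r}$ with $r\le n$, and $x\in[0,1]^r$, then some $a\in\{0,1\}^r$ has $\|V(x-a)\|_\infty\le6\sqrt n$.
\end{fact}

Algorithm~\ref{alg:float} gives each pending decision a fractional outcome $x_j$. It starts from the random dictator's value $p_j$, and only makes changes that benefit all agents equally (possibly by zero).

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A stream of types $v_1,\dots,v_m$}
\KwOut{An outcome $A$}
Let $J=\emptyset$.\;
\For{$t=1$ \KwTo $m$}{
 Add $t$ to $J$, and let $x_t=p_t$.\;
 \If{$|J|=n$}{
  Find $c\in\R^J\setminus\{0\}$ and $\tau\ge0$ with $\sum_{j\in J}c_jv_j=\tau\one$.\;
  Add $\lambda c$ to $(x_j)_{j\in J}$, for the largest $\lambda\ge0$ that keeps it in $[0,1]^J$.\;
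  For each $j\in J$ with $x_j\in\{0,1\}$, fix $A[j]=x_j$ and remove $j$ from $J$.\;
 }
}
Fix the decisions in $J$ by rounding $(x_j)_{j\in J}$ as in Fact~\ref{fact:spencer}.\;
\caption{Fractional Backlog Algorithm}
\label{alg:float}
\end{algorithm}

\begin{theorem}
\label{thm:large}
Algorithm~\ref{alg:float} is $(n-1)$-deferring and has shortfall at most $6\sqrt n$. For every $m\ge n^2$, there is an instance on which every outcome has shortfall more than $\sqrt n/6-1$.
\end{theorem}

\begin{proof}
(Upper bound) When $|J|=n$, the pending types and $\one$ are $n+1$ vectors in $\R^n$. A linear dependency among them, with a suitable sign, gives $c$ and $\tau$. By the choice of $\lambda$, at least one decision is then fixed. So at most $n-1$ decisions stay pending.

The vector $\sum_j(p_j-x_j)v_j$, summed over all decisions received, starts at $0$. An arrival does not change it, and an update subtracts $\lambda\tau\one\ge0$ from it. So it is always at most $0$. By Eq.~\eqref{eq:deficit} and Fact~\ref{fact:spencer}, the final outcome has $u_i(A)\ge\RDS_i-6\sqrt n\ge\MMS_i-6\sqrt n$.

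(Lower bound) We embed the standard Hadamard example of discrepancy theory. Let $r$ be the largest power of two with $2r\le n-1$, so that $r\ge n/4$. Let $H\in\{\pm1\}^{r\times r}$ satisfy $H^\top H=rI$. Take $r$ blocks of $n$ decisions. In block $s$, agents $1,\dots,r$ vote by column $s$ of $H$, and agents $r+1,\dots,2r$ vote by its negation. Agent $n$ votes YES on exactly $\lfloor n/2\rfloor$ decisions of each block, and any other agent always votes YES. Add unanimous YES decisions to reach $m$ decisions.

For an outcome $A$, let $\xi_s$ be the sum of $p_j-A[j]$ over block $s$. Then $\xi_s\in\lfloor n/2\rfloor/n+\Z$, so $|\xi_s|\ge1/3$. The blocks contribute $(H\xi,-H\xi)$ to the deficits of the first $2r$ agents, and the added decisions contribute a non-negative amount. Thus one of these agents has deficit at least
\[
\|H\xi\|_\infty\ge\frac{\|H\xi\|}{\sqrt r}=\|\xi\|\ge\frac{\sqrt r}3\ge\frac{\sqrt n}6 .
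\]
By Lemma~\ref{lem:blocks}, she has $\MMS_i>\RDS_i-1$.
\end{proof}

\subsection{Small Values of $b$}

We first record what standard rules achieve without deferring.

\begin{lemma}
\label{lem:online}
$\Delta_0(n,m)\le\min\{\sqrt{\frac12m\ln n},\,2^{n-2}\}$. The second bound is achieved by a graceful sequence.
\end{lemma}

Our main theorem says that $n-2$ pending decisions do not allow much more. Let $\pi_n$ be the probability that a uniformly random matrix in $\{\pm1\}^{n\times n}$ is singular.

\begin{theorem}
\label{thm:main}
For every $\varepsilon\in(0,1)$ there is $n_\varepsilon$ such that, for all $n\ge n_\varepsilon$, all $b\le n-2$ and all $m$,
\[
\Delta_b(n,m)\ge\min\Big\{\frac{\sqrt m}{8n^7},\ (2-\varepsilon)^n\Big\}-2n^2 .
\]
Moreover, for all large $n$ and all $b\le n-2$,
\[
\sup_m\Delta_b(n,m)\ge\frac1{32n^8\pi_n}-2n^2 .
\]
\end{theorem}

With Lemma~\ref{lem:online}, this gives $\sup_m\Delta_b(n,m)=2^{n-o(n)}$ for all $b\le n-2$. A recent preprint of Hu, Song and Wu \cite{HSW} states that $\pi_n=(2+o(1))n^22^{-n}$. Given that result, the second bound is $\Omega(2^n/n^{10})$, and graceful sequences are optimal up to a polynomial factor. Our proofs do not use it.

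We use instead the following theorem of Tikhomirov. For a square matrix $X$, let $s_{\min}(X)=\min_{\|x\|=1}\|Xx\|$. Let $\psi_n(t)=\Pr[s_{\min}(X)\le t]$, where $X$ is uniform in $\{\pm1\}^{n\times n}$.

\begin{fact}[{\cite[Theorem A]{Tikhomirov}}]
\label{fact:tik}
For every $\eta>0$ there is $C_\eta$ such that, for all sufficiently large $n$ and all $t>0$,
$\psi_n(t)\le(\frac12+\eta)^n+C_\eta\sqrt n\,t$.
\end{fact}

Here is an outline of the proof. We measure the deficit using weights $w$ on the agents. A decision whose type is orthogonal to $w$ is a tie in weighted votes, and neither outcome changes the weighted deficit. Suppose that $n-1$ independent types are all ties for $w$. We let the algorithm reach its worst state for $w$, and then keep presenting these types. It cannot hold all of them, so one of them must enter and leave the backlog. This produces two nearly worst states, and they create a corner in a convex function of the weights. The corner lies along the line on which the other $n-2$ types remain ties. The algorithm chooses which of the $n-1$ lines through $w$ gets the corner. But there are exponentially more such points than lines, so some line collects a great many corners. A non-negative convex function with many corners must take large values, and its values are weighted deficits.

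\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat $b=n-2$. We may assume $m\ge2n$, since otherwise the first bound is negative. Let $D=\Delta_{n-2}(n,m)+2n^2$. We show that if $n$ exceeds an absolute constant, then for every $0<\gamma\le n^{-3}$,
\begin{equation}
\label{eq:master}
D\ \ge\ \min\Big\{\frac{\gamma m}{8n^4},\ \frac1{32\,n^8\,\psi_n(2n\gamma)}\Big\}.
\end{equation}
Write $\psi=\psi_n(2n\gamma)$, which is positive, and $\delta=\gamma/(4n^4)$. The first term in Eq.~\eqref{eq:master} is $\delta m/2$. So we assume $D<\delta m/2$, and prove that $D$ is at least the second term.

\medskip
\noindent\textit{Stage I: Finding many weights with $n-1$ ties.}
\medskip

Let $S=(a_1,\dots,a_{n-1})$ be a tuple of types, viewed also as an $n\times(n-1)$ matrix. Call $S$ \textit{regular} if:
\begin{enumerate}
\item[(R1)] Each $a_k$ is at distance at least $1/n$ from the span of the others. In particular, there is a unit vector $y$ orthogonal to all of them, and it is unique up to sign.
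\item[(R2)] $|y[i]|\ge n^{-5/2}$ for all $i$.
\item[(R3)] At most $4\psi2^n$ types $v$ have $|\ip yv|\le2n\gamma$.
\end{enumerate}
Call a regular tuple \textit{positive} if $y$ can be chosen with all entries positive. For such a tuple let $w_S=y/\ip\one y$. The entries of $w_S$ sum to $1$. Each is at least $n^{-3}$, because $\ip\one y\le\sqrt n$.

\begin{claim}
\label{clm:many}
At least a $2^{-n}$ fraction of all $2^{n(n-1)}$ tuples are positive.
\end{claim}

\begin{proof}
Draw $S$ and one more type $v$ uniformly and independently, and let $X=[S\ v]$. If (R1) fails, then $s_{\min}(X)\le1/n$. By Fact~\ref{fact:tik}, this has probability $o(1)$.

Let $S^{(i)}$ be $S$ without row $i$. With probability at least $1-n\psi_{n-1}(2n^{-2})=1-o(1)$, all of these square matrices have $s_{\min}\ge2n^{-2}$. Suppose that this and (R1) hold, and let $y^{(i)}$ be $y$ without entry $i$. Since $S^\top y=0$,
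\[
|y[i]|\sqrt{n-1}=\|(S^{(i)})^\top y^{(i)}\|\ge2n^{-2}\sqrt{1-y[i]^2}.
\]
Either $|y[i]|\ge1/2$, or the right side is at least $n^{-2}$. In both cases $|y[i]|\ge n^{-5/2}$, so (R2) holds.

Under (R1), $|\ip yv|$ is the distance from $v$ to the span of $S$, which is at least $s_{\min}(X)$. So the probability that (R1) holds and $|\ip yv|\le2n\gamma$ is at most $\psi$. By Markov's inequality, the probability that (R1) holds and (R3) fails is at most $1/4$.

Thus at least half of the tuples are regular when $n$ is large. Negating a set of rows preserves both the uniform distribution and regularity. For a regular tuple, exactly two of the $2^n$ sets of rows make it positive when negated. So the fraction of positive tuples is at least $\frac12\cdot2\cdot2^{-n}$.
\end{proof}

\medskip
\noindent\textit{Stage II: Describing the algorithm by convex functions.}
\medskip

Fix an $(n-2)$-deferring algorithm that attains $\Delta_{n-2}(n,m)$. A \textit{history} $h$ is a sequence of $|h|\le m$ types. Consider the moment when the algorithm has responded to the last arrival of $h$. Let $P(h)$ be the set of types of the pending decisions, and let
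\[
z(h)=\sum_{j\text{ fixed}}(p_j-A[j])\,v_j .
\]
Complete $h$ to an instance by adding unanimous YES decisions. In Eq.~\eqref{eq:deficit}, the added decisions contribute at least $0$ to each coordinate, and the pending ones at least $-n$. By Lemma~\ref{lem:gap}, the shortfall is at least $z(h)[i]-n-n^2$ for each $i$. Therefore
\begin{equation}
\label{eq:bounded}
z(h)\le D\one\qquad\text{for every history }h.
\end{equation}

For a set $U$ of types and $w\in\R^n$, define
\[
G_U(w)=\max\big\{\ip w{z(h)}-\delta|h|\ :\ P(h)\subseteq U\big\}.
\]
We call $\ip w{z(h)}-\delta|h|$ the \textit{score} of $h$ at $w$. The function $G_U$ is a maximum of finitely many affine functions, so it is convex. It is also non-decreasing in $U$. By the empty history and Eq.~\eqref{eq:bounded},
\begin{equation}
\label{eq:range}
0\le G_U(w)\le D\qquad\text{whenever }w\ge0\text{ and }\ip\one w=1 .
\end{equation}
For such $w$, a history that attains the maximum has $|h|\le D/\delta<m/2$. It can therefore be extended by $n$ more decisions.

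\medskip
\noindent\textit{Stage III: Forcing a corner at each of the weights.}
\medskip

Let $S$ be positive, and let $B$ be $S$ with one type $a_k$ removed. The orthogonal complement $B^\perp$ is a plane that contains $w_S$. So
\[
L_B=\{w\in B^\perp:\ip\one w=1\}
\]
is a line through $w_S$. Let $d_B$ be a unit vector parallel to it. We have
\begin{equation}
\label{eq:angle}
|\ip{d_B}{a_k}|\ge n^{-2}.
\end{equation}
Indeed, let $e$ be the projection of $a_k$ on $B^\perp$, so that $\|e\|\ge1/n$ by (R1). The vector $f=e-\ip\one e\,w_S$ lies in $B^\perp$ and is orthogonal to $\one$, so it is a multiple of $d_B$. It has $\ip f{a_k}=\|e\|^2$ and $\|f\|\le(1+\sqrt n)\|e\|\le n\|e\|$. Dividing gives Eq.~\eqref{eq:angle}.

\begin{claim}
\label{clm:corner}
For every positive $S$ there is an index $k$ such that, for $B=S\setminus\{a_k\}$,
\[
G_B(w_S+\gamma d_B)+G_B(w_S-\gamma d_B)-2G_B(w_S)\ \ge\ \frac{\gamma}{2n^3}.
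\]
\end{claim}

\begin{proof}
Let $h_0$ attain $G_S(w_S)$. For $t=0,\dots,n-1$, choose a type $c_t\in S\setminus P(h_t)$, and let $h_{t+1}$ be $h_t$ followed by $c_t$. Such a type exists, because $S$ has $n-1$ distinct types and at most $n-2$ decisions are pending.

Every decision that is fixed during this extension has its type in $S$, and these types are orthogonal to $w_S$. So $\ip{w_S}{z(h_t)}$ does not depend on $t$. Hence each $h_t$ has score at least $G_S(w_S)-n\delta$ at $w_S$.

Some type repeats among $c_0,\dots,c_{n-1}$. Take $s<t$ with $c_s=c_t=a_k$ and no occurrence of $a_k$ between them, and let $B=S\setminus\{a_k\}$. Then $P(h_s)\subseteq B$ and $P(h_t)\subseteq B$. No decision of type $a_k$ is pending at $h_s$ or at $h_t$, and exactly one arrives between these two moments. So exactly one decision $j$ of type $a_k$ is fixed between them. All other decisions fixed between them have types in $B$, which are orthogonal to $d_B$. Thus
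\[
\ip{d_B}{z(h_t)-z(h_s)}=(p(a_k)-A[j])\,\ip{d_B}{a_k}.
\]
The type $a_k$ is not unanimous, since it is orthogonal to $w_S$. So $|p(a_k)-A[j]|\ge1/n$. By Eq.~\eqref{eq:angle}, the displayed quantity is at least $n^{-3}$ in absolute value.

Both $h_s$ and $h_t$ are allowed in the maximum that defines $G_B$. Use the one with the larger value of $\ip{d_B}{z(\cdot)}$ at $w_S+\gamma d_B$, and the other at $w_S-\gamma d_B$. This gives
\[
G_B(w_S+\gamma d_B)+G_B(w_S-\gamma d_B)\ge2G_S(w_S)-2n\delta+\gamma n^{-3}.
\]
The claim follows, since $G_S\ge G_B$ and $2n\delta=\gamma/(2n^3)$.
\end{proof}

\medskip
\noindent\textit{Stage IV: Collecting many corners on one line.}
\medskip

Label each positive tuple $S$ by a pair $(k,B)$ given by Claim~\ref{clm:corner}, where $B$ is viewed as an ordered tuple.

\begin{claim}
\label{clm:line}
There are $K\ge1/(8n^2\psi)$ positive tuples with the same label whose points $w_S$ are at pairwise distance at least $2\gamma$.
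\end{claim}

\begin{proof}
A plane through the origin meets at most $2n$ open orthants. (Either it lies in a coordinate hyperplane, or the $n$ coordinate hyperplanes cut it into at most $2n$ sectors.) So for any linearly independent $(n-2)$-tuple $B$, at most $2n$ of its $2^n$ row negations are orthogonal to a vector with positive entries. It follows that at most a $2n2^{-n}$ fraction of the $2^{n(n-2)}$ tuples $B$ appear in labels. By Claim~\ref{clm:many}, some label $(k,B)$ is shared by at least
\[
\frac{2^{-n}\,2^{n(n-1)}}{n\cdot2n2^{-n}\,2^{n(n-2)}}=\frac{2^n}{2n^2}
\]
positive tuples. These tuples differ only in their $k$-th type.

Let $S,S'$ be two of them with $\|w_S-w_{S'}\|<2\gamma$, and let $a'_k$ be the $k$-th type of $S'$. The unit normal of $S$ is $y=w_S/\|w_S\|$, and $\|w_S\|\ge1/\sqrt n$. Since $\ip{w_{S'}}{a'_k}=0$,
\[
|\ip y{a'_k}|\le\sqrt n\,|\ip{w_S-w_{S'}}{a'_k}|\le2n\gamma .
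\]
By (R3), for each $S$ there are at most $4\psi2^n$ such tuples $S'$, counting $S$ itself. Choosing tuples greedily gives the claim.
\end{proof}

Let $(k,B)$ be the common label. Fix $w_0\in L_B$ and consider the convex function $\varphi(t)=G_B(w_0+td_B)$. Let $t_1<\dots<t_K$ be the parameters of the $K$ points. Write $\varphi[s,t]=(\varphi(t)-\varphi(s))/(t-s)$. Claim~\ref{clm:corner} says that for every $\ell$,
\[
\varphi[t_\ell,t_\ell+\gamma]-\varphi[t_\ell-\gamma,t_\ell]\ge\frac1{2n^3}.
\]
Since $t_\ell+\gamma\le t_{\ell+1}-\gamma$, convexity gives $\varphi[t_\ell,t_\ell+\gamma]\le\varphi[t_{\ell+1}-\gamma,t_{\ell+1}]$. Summing over $\ell$, and then using convexity and $\gamma\le n^{-3}$,
\[
\frac K{2n^3}\ \le\ \varphi[t_K,t_K+\gamma]-\varphi[t_1-\gamma,t_1]\ \le\ \varphi[t_K,t_K+n^{-3}]-\varphi[t_1-n^{-3},t_1].
\]
All entries of each $w_S$ are at least $n^{-3}$, so $w_S\pm n^{-3}d_B\ge0$. By Eq.~\eqref{eq:range}, the right side is at most $2n^3D$. Hence $D\ge K/(4n^6)\ge1/(32n^8\psi)$, which proves Eq.~\eqref{eq:master}.

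\medskip
\noindent\textit{Stage V: Choosing $\gamma$.}
\medskip

Take $\gamma=n^{-3}m^{-1/2}$. The first term of Eq.~\eqref{eq:master} is then $\sqrt m/(8n^7)$. Choose $\eta>0$ with $(\frac12+\eta)^{-1}>2-\varepsilon$. By Fact~\ref{fact:tik}, $\psi\le(\frac12+\eta)^n+2C_\eta n^{-3/2}m^{-1/2}$. So the second term is at least
\[
\min\Big\{\frac{(\frac12+\eta)^{-n}}{64n^8},\ \frac{\sqrt m}{128\,C_\eta\,n^{13/2}}\Big\}\ \ge\ \min\Big\{(2-\varepsilon)^n,\ \frac{\sqrt m}{8n^7}\Big\}
\]
once $n$ is large in terms of $\varepsilon$. This is the first bound of the theorem.

For the second bound, note that there are finitely many $n\times n$ sign matrices. So $\psi_n(2n\gamma)=\pi_n$ for all small enough $\gamma>0$. Fix such a $\gamma\le n^{-3}$, and let $m\to\infty$ in Eq.~\eqref{eq:master}.
\end{proof}

\section{Exact Guarantees}
\label{sec:exact}

With four agents, Deferred Ambiguity leaves no shortfall at all. Theorem~\ref{thm:large} shows that we cannot ask for this on every instance when $n$ is large. We can still ask for it on the instances that allow it. Call an algorithm \textit{complete} if it returns an $\MMS$ outcome whenever one exists. Let $b^*(n)$ be the least $b$ such that a complete $b$-deferring algorithm exists for every $m$.

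\begin{theorem}
\label{thm:exact}
$b^*(n)=n^{(1/2+o(1))n}$.
\end{theorem}

The upper bound uses the proximity theorem of Cook, Gerards, Schrijver and Tardos, with a zero objective.

\begin{fact}[{\cite[Theorem 1]{CGST}}]
\label{fact:prox}
Let $E$ be an integer matrix with $N$ columns whose subdeterminants are at most $\Lambda$ in absolute value. If the system $Ex\le c$ has an integer solution, then every real solution is within $\ell_\infty$-distance $N\Lambda$ of an integer solution.
\end{fact}

The lower bound uses the following lemma, which we derive from the ill-conditioned matrices of Alon and V\~u \cite{AV}.

\begin{lemma}
\label{lem:rigid}
For large $n$, there are a number $q$, a matrix $Q\in\{\pm1\}^{(n-1)\times q}$ with two opposite rows, and a vector $g\in\Z^q$ whose entries have greatest common divisor $1$, such that
\[
\{\xi\in\R^q:Q\xi\le0\}=\R g\qquad\text{and}\qquad\|g\|_\infty\ge n^{(1/2-o(1))n}.
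\]
\end{lemma}

The idea of the construction is to pin the utilities of $n-1$ agents exactly, so that the outcome can only move in the direction $g$. A few final votes of the last agent then determine whether it has to move by $g/n$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(Upper bound) Let $W=\lceil2^nn^{n/2}\rceil$, and let $N_v$ be the number of decisions of type $v$ received so far. The algorithm keeps the numbers of decisions of type $v$ that are fixed to YES and to NO equal to
\[
\max\{0,\lfloor p(v)N_v\rfloor-W\}\qquad\text{and}\qquad\max\{0,\lfloor(1-p(v))N_v\rfloor-W\},
\]
respectively. This is possible, because both numbers are non-decreasing in $N_v$ and their sum is at most $N_v$. At most $2W+1$ decisions of each type are pending, and $2^n(2W+1)=n^{(1/2+o(1))n}$.

At the end of the session, let $x_v$ denote the total number of YES outcomes of type $v$. The $\MMS$ outcomes correspond to the integer solutions of
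\[
0\le x_v\le N_v\quad\text{for all }v,\qquad
\sum_v\Big(\frac{1-v[i]}2N_v+v[i]\,x_v\Big)\ge\MMS_i\quad\text{for all }i.
\]
The point $x_v=p(v)N_v$ is a real solution, since $\RDS_i\ge\MMS_i$. The constraint matrix has $2^n$ columns, and it consists of signed unit rows and $n$ rows of signs. By Hadamard's inequality its subdeterminants are at most $n^{n/2}$ in absolute value. If an $\MMS$ outcome exists, Fact~\ref{fact:prox} gives an integer solution with $|x_v-p(v)N_v|\le W$ for all $v$. This solution uses at least as many YES and NO outcomes of each type as have been fixed. So the algorithm can realize it with the pending decisions.

(Lower bound) Take $Q$ and $g$ from Lemma~\ref{lem:rigid}. Both $g$ and $-g$ satisfy $Q\xi\le0$, so $Qg=0$. Let $T=\|g\|_\infty+n$. We build two instances of equal length, indexed by $\theta\in\{0,1\}$. Each has one \textit{group} of decisions for each $s\in[q]$, on which agents $1,\dots,n-1$ vote by column $s$ of $Q$.
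\begin{itemize}
\item The common \textit{opening} has $nT$ decisions of each group. Agent $n$ votes as agent $1$ on all of them.
\item The \textit{ending} has $n$ decisions of each group. In group $s$, agent $n$ votes YES on exactly $(\theta g_s\bmod n)$ of them.
\end{itemize}
For an outcome $A$, let $\xi_s$ be the sum of $p_j-A[j]$ over group $s$. The deficits of agents $1,\dots,n-1$ are the entries of $Q\xi$. The sum of $p_j$ over the opening part of a group is an integer. It lies in $[T,(n-1)T]$, because $Q$ has two opposite rows. The sum of $p_j$ over the ending part of group $s$ lies in $\theta g_s/n+\Z$. So every outcome has
\begin{equation}
\label{eq:coset}
\xi\in\frac\theta n\,g+\Z^q .
\end{equation}

We first show that both instances have an $\MMS$ outcome. Let agent $n$ dictate the ending. In each group, choose the number of YES outcomes in the opening so that $\xi=\theta g/n$. The required number is an integer by Eq.~\eqref{eq:coset}. It differs from the opening's sum of $p_j$ by at most $n+|g_s|\le T$, so it lies in $[0,nT]$. Now $Q\xi=0$, so each agent $i<n$ gets exactly $\RDS_i$. The deficit of agent $n$ is that of agent $1$ plus
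\[
\sum_{j\text{ in the ending}}(p_j-A[j])\,(v_j[n]-v_j[1]).
\]
Each term is at most $0$, since $A[j]=M_n[j]$. So every agent gets at least $\RDS_i\ge\MMS_i$.

This also shows that $\RDS_i$ is an integer for $i<n$. By Lemma~\ref{lem:blocks}, $\MMS_i=\RDS_i$ for these agents. Hence every $\MMS$ outcome has $Q\xi\le0$, that is, $\xi=tg$ for some real $t$. The entries of $g$ have greatest common divisor $1$, so Eq.~\eqref{eq:coset} gives $t\in\theta/n+\Z$.

Run a complete $b$-deferring algorithm on both instances, and let $\xi^0,\xi^1$ be the resulting vectors. By the last paragraph, $\|\xi^1-\xi^0\|_\infty\ge\|g\|_\infty/n$. The two runs coincide throughout the opening, so the outcomes differ on at most $b$ of its decisions. Each ending contributes at most $n$ in absolute value to each coordinate. Hence
\[
b+2n\ \ge\ \frac{\|g\|_\infty}n\ \ge\ n^{(1/2-o(1))n}.\qedhere
\]
\end{proof}

\section{Discussion}

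For a body that settles a long stream of binary decisions, $n-1$ is the right size for the backlog. With one decision fewer, the worst-case shortfall is exponential in $n$. With any larger backlog, it improves by at most a constant factor. It matters that decisions may wait indefinitely. If each had to be fixed within $L$ further arrivals, then inserting $L$ unanimous decisions after every decision would bring us back to the online setting.

The proof of Theorem~\ref{thm:main} applies beyond voting. It uses only Eq.~\eqref{eq:bounded}, and the fact that fixing a non-unanimous type $v$ adds $\lambda v$ to the position, with $|\lambda|\ge1/n$. So in the usual balancing game on $\{\pm1\}^n$ with a buffer of size $n-2$ and large $n$, some coordinate of the signed sum can be forced to reach $1/(32n^8\pi_n)=2^{n-o(n)}$. Also, $\Delta_b(n,m)$ is the value of a finite game of perfect information. Our lower bounds on it therefore hold for randomized algorithms too, provided that later decisions may depend on the algorithm's earlier moves. Theorem~\ref{thm:main} says nothing about randomized algorithms on a sequence that is fixed in advance.

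Two questions remain. First, we did not optimize the factor $n^7$, and our lower bound is informative only when $m$ exceeds a large power of $n$. What can $n-2$ pending decisions achieve in shorter sessions? Second, on instances that have an $\MMS$ outcome, a backlog of $n-1$ gives shortfall $O(\sqrt n)$, and removing the shortfall takes a backlog of $n^{(1/2+o(1))n}$. We do not know the trade-off between these two points.

\appendix

\section{Missing Proofs for Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Fix $i$, and let $\alpha_j\in\{0,1\}^n$ indicate the agents who agree with $i$ on decision $j$. Consider the polytope of fractional partitions $x\in\R_{\ge0}^{m\times n}$ with
\[
\sum_{\ell}x_{j\ell}=1\quad(j\in[m]),\qquad
\sum_jx_{j\ell}\,\alpha_j=\frac1n\sum_j\alpha_j\quad(\ell\in[n]).
\]
It contains the point whose entries all equal $1/n$. It is defined by $m+n^2$ equations, so a vertex has at most $m+n^2$ non-zero entries. At a vertex, therefore, at most $n^2$ decisions are split between bundles. Every permutation $\sigma$ has fractional value $\sum_{\ell,j}x_{j\ell}\,\alpha_j[\sigma(\ell)]=\RDS_i$, and each decision contributes at most $1$ to it. Moving each split decision into a single bundle gives a partition in which every permutation has value at least $\RDS_i-n^2$.
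\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
A unanimous decision outside the blocks adds $1$ to both shares, so we may ignore these. Fix $i<n$, and call a decision \textit{friendly} if agent $n$ agrees with $i$ on it. Go over the blocks, and give each bundle one decision from each block. In doing so, give the friendly decisions of the block to the bundles that have the fewest friendly decisions so far. The numbers of friendly decisions in the bundles then differ by at most $1$.

Each agent $k<n$ agrees with $i$ on the same number of decisions in every bundle. So the value of a permutation depends only on the bundle of agent $n$, and it exceeds the minimum value by at most $1$. The average value $\RDS_i$ is thus strictly less than the minimum plus $1$. The minimum is an integer, so it is at least $\lfloor\RDS_i\rfloor$. The opposite inequality $\MMS_i\le\lfloor\RDS_i\rfloor$ always holds.
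\end{proof}

\section{Missing Proofs for Section~\ref{sec:additive}}

\begin{proof}[Proof of Lemma~\ref{lem:online}]
For the first bound we use an exponential potential, as in \cite{Spencer77}. Let $z$ be the current deficit vector, and decide each arrival so as to minimize $\Phi=\sum_ie^{\lambda z[i]}$. If we chose YES with probability $p_j$, each $z[i]$ would change by a random variable of mean zero supported in an interval of length $1$. By Hoeffding's lemma, the expected new potential would be at most $e^{\lambda^2/8}\Phi$. The minimizing choice does at least as well. So at the end $z[i]\le(\ln n)/\lambda+\lambda m/8$ for all $i$. Take $\lambda=\sqrt{8(\ln n)/m}$.

For the second bound, choose a representative $v$ from each of the $2^{n-1}$ pairs $\{v,-v\}$. Say that a decision \textit{follows} $v$ if it has type $v$ and passes, or has type $-v$ and is rejected. Since $p(-v)=1-p(v)$, a decision of type $\pm v$ contributes $(p(v)-1)v$ to the deficit vector if it follows $v$, and $p(v)v$ otherwise. Decide so that, for every $k$, exactly $\lfloor kp(v)+\frac12\rfloor$ of the first $k$ decisions of type $\pm v$ follow $v$. This rule treats each pair separately and has period $n$, so it is a graceful sequence. Each pair contributes at most $1/2$ to the deficit of each agent.

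In both cases the shortfall is at most the largest deficit, since $\MMS_i\le\RDS_i$.
\end{proof}

\section{Missing Proofs for Section~\ref{sec:exact}}

\begin{fact}[\cite{AV}]
\label{fact:av}
The largest absolute value of an entry of $R^{-1}$, over all invertible $R\in\{0,1\}^{r\times r}$, is $r^{(1/2+o(1))r}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:rigid}]
Let $L=\lceil\log_2n\rceil+1$ and $r=n-4L-8$. Take a matrix $R$ that attains the maximum $\chi$ in Fact~\ref{fact:av}, so that $\chi=n^{(1/2+o(1))n}$. Permute its rows so that the extreme entry of $R^{-1}$ is in the last column. Let $R_1,\dots,R_{r-1}$ be the first $r-1$ rows. The vectors $x\in\R^r$ orthogonal to all of them form a rational line. For a non-zero integer point $x$ on this line, $Rx$ is a non-zero integer multiple of the last unit vector, and so $\|x\|_\infty\ge\chi$.

We describe this line by the inequalities
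\begin{equation}
\label{eq:ineqs}
\ip{R_a}x\le0\qquad(a=1,\dots,r-1),
\end{equation}
together with a few equations that force their sum to vanish. The entries of $\sum_{a<r}R_a$ are integers in $[0,n]$. Expanding them in base $-2$ gives
\[
\sum_{a<r}R_a=\sum_{\ell=0}^L(-2)^\ell\beta_\ell,\qquad\beta_\ell\in\{0,1\}^r .
\]
Introduce variables $y_\ell,y'_\ell$ for $0\le\ell\le L$, with the convention $y_{L+1}=y'_{L+1}=0$. Impose
\[
y_\ell+y_{\ell+1}+y'_{\ell+1}+\ip{\beta_\ell}x=0,\qquad
y'_\ell+y_{\ell+1}+y'_{\ell+1}+\ip{\beta_\ell}x=0\qquad(0\le\ell\le L).
\]
These equations say that $y_\ell=y'_\ell=-\ip{\beta_\ell}x-2y_{\ell+1}$. So they determine the new variables from $x$, and give $y_0=-\sum_{a<r}\ip{R_a}x$. Impose also $y_0=0$, which forces equality throughout Eq.~\eqref{eq:ineqs}. Finally, introduce one more variable, and impose $\Sigma=0$, where $\Sigma$ is the sum of all the variables. This only determines the last variable.

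The solutions of the whole system form a rational line, which projects bijectively onto the line of the first paragraph. Let $g$ be an integer generator of it whose entries have greatest common divisor $1$. The $x$-part of $g$ is a non-zero integer point, so $\|g\|_\infty\ge\chi$.

Every linear form $f$ in the system has coefficients in $\{0,1\}$. Replace each by $2f-\Sigma$, which has coefficients in $\{\pm1\}$. This leaves the equation $\Sigma=0$ unchanged, and so it leaves the solution set unchanged. Write each of the $2L+4$ equations as two opposite inequalities. We obtain a system $Q\xi\le0$ with $(r-1)+2(2L+4)=n-1$ rows, as required.
\end{proof}

\end{document}
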